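# The Exact Number of Deployments for Dimension-Optimal Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many policy deployments are needed to learn a linear MDP with dimension $d$ and horizon $H$ at a prescribed sample complexity. Qiao and Wang (2023) obtained the optimal dependence $d^2$ with $H$ deployments. Existing lower bounds leave open whether about half as many would do. We show that exactly $H-1$ are needed: with one fewer, every algorithm uses $d^{2+\beta}$ trajectories for some $\beta=\beta(H)>0$, even if the reward is known. More generally, for every integer $k\ge1$, sample complexity $d^{k+1}$ requires exactly $\lceil (H-1)/k\rceil$ deployments. The matching reward-free algorithm collects $\widetilde O(d^{k+1}H^9/\epsilon^2)$ trajectories, with no explorability assumption and no burn-in term. The lower bound uses two new variants of the combination lock.

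## 1 Introduction

In many applications of reinforcement learning (RL), running a policy is cheap and replacing it is expensive. Huang et al. (2022) model this by letting the learner deploy only $M$ policies, with $N$ trajectories for each. For linear MDPs they showed that $M$ must be nearly linear in $H$ if $N$ is polynomial.

Qiao and Wang (2023) then showed that $H$ deployments are compatible with the optimal dimension dependence $d^2$, provided that $\epsilon$ is small relative to an explorability parameter $\lambda^\star$. Their count is optimal in order. However, with slightly more than $d^2$ trajectories a learner opens two layers of a combination lock in each deployment. The known hard instances therefore cannot rule out $H/2$ deployments.

**Question 1.1.** *How many deployments can be saved without losing the optimal dependence on $d$? How many does each further factor of $d$ save?*

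| Result | Deployments | Trajectories |
|---|---|---|
| Qiao and Wang (2023) | $H$ | $\widetilde O(d^2H^5/\epsilon^2+d^9H^3/(\lambda^\star)^4)$ |
| Zhang et al. (2025)† | $H$ | $\widetilde O(d^9H^{15}/\epsilon^5)$ |
| **Theorem 5.2** | $\lceil (H-1)/k\rceil$ | $\widetilde O(d^{k+1}H^9/\epsilon^2)$ |
| Lower bound (Wagenmaker et al., 2022) | any | $\Omega(d^2H^2/\epsilon^2)$ |
| Lower bound (Barnea et al., 2026)‡ | $M<H$ | $\Omega(A^{H/M}/M)$ |
| **Lower bound (Theorem 5.1)** | $<\lceil (H-1)/k\rceil$ | $\Omega(d^{k+1+\beta}/(H^8\epsilon))$, $\beta>0$ |

*Table 1. †: Exponents as quoted by Barnea et al. (2026). ‡: Tabular MDPs with $A$ actions, at constant accuracy.*

**Our contributions.**

- We prove that any algorithm with fewer than $\lceil (H-1)/k\rceil$ deployments has exponent strictly larger than $k+1$ in $d$. For $k=1$, the count of Qiao and Wang can be lowered by one and no further.
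- We give a reward-free algorithm that attains this count for every $k$ and every $\epsilon$. For $k=1$ it removes the explorability assumption and the burn-in term, at the cost of a larger power of $H$.
- When $M$ divides $H-1$, we obtain the minimax exponent of $d$. It is $1+(H-1)/M$.

### 1.1 Closely related works

Huang et al. (2022, Theorem B.3) prove that $M>(H-2)/(2\lceil\log_d NH\rceil)$ is necessary. Zhang et al. (2022) and Barnea et al. (2026) prove related tabular bounds. All three use combination locks, and at $N\approx d^2$ none forces more than about $H/2$ deployments. Johnson et al. (2024) prove an $\Omega(\log\log d)$ bound on batches in a different model, with an infinite horizon and only realizability.

Our algorithm uses the policy discretization of Qiao and Wang and a penalized form of their generalized G-optimal design. As in Qiao et al. (2022) and Zhang et al. (2025), poorly covered state–action pairs are discarded. Our estimator uses a quadratic correction in the spirit of Catoni (2012). Lemma B.1 adapts matrix-exponential filtering (Dong et al., 2019) and coarse-to-fine spectral approximation (Li et al., 2013).

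**A remark on technical novelty.** Our blurred lock is a Bernoulli relative of the multitask instances for combinatorial bandits (Audibert et al., 2014). Hiding rare directions among common ones is related to the study of distributional design by Ruan et al. (2021). The new step is to tune these problems so that the learner stays a *polynomial factor* below the optimal passing probability, and then to chain them so that each one starves the next of samples.

## 2 Problem setup

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

**Linear MDP** (Jin et al., 2020). The state and action spaces are finite but arbitrarily large, and the initial state $s_1$ is fixed. A known feature map satisfies $\|\phi(s,a)\|_2\le1$, and
$$P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad \Big\|\sum_{s'}f(s')\mu_h(s')\Big\|_2\le\sqrt d\quad\text{whenever }|f|\le 1 .$$
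A valid reward is $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ with $\|\theta_h\|_2\le\sqrt d$, for $h\in[H]$. A policy is $\epsilon$-optimal if $V^\pi(r)\ge V^\star(r)-\epsilon$.

**Deployments.** In each of $M$ rounds the learner chooses a policy using the earlier rounds, and collects $N$ independent trajectories. Policies may be randomized and history-dependent.

**Reward-free RL.** The learner sees no rewards while exploring. With probability $1-\delta$, it must afterwards return an $\epsilon$-optimal policy for every valid reward. Our lower bound holds for the easier task with a single reward known in advance.

## 3 Technique overview

A hard instance is a chain of *gates*, one per layer. An episode that fails a gate is lost. A gate is described by its *leak*, the fraction of episodes that pass before it is learned, and its *price*, the number of visits needed to learn it.

An ordinary lock has leak $1/d$ and price $d$. If $N=d^{2+\beta}$, then $d^{1+\beta}$ episodes leak through, which pays for a second lock. So the second gate must have a higher price, and we obtain this by allowing a larger leak. A *blurred lock* has leak $p$ and price about $p^3d^2$. A chain of these advances one layer per deployment as long as $Np_t\lesssim p_{t+1}^3d^2$.

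For $k\ge2$, ordinary locks must also stay unopened behind such a gate. A *camouflaged gate* leaks only about $1/d$ in the first deployment that reaches it, which protects the locks behind it. After about $g^2d^2$ visits in that deployment, it still leaks only about $g$ in the next.

For the upper bound, the difficulty is that the design needs eigenvalues of size $1/d$, whereas $d^{k+1}$ samples give only constant accuracy uniformly over policies. We compute a design from the inaccurate estimates and use unused samples to certify which directions it really covers. We then repair the design. Each repair is at most half as large as the previous one.

## 4 Hard instances and algorithm

### 4.1 Gates

Let $Q=100H$ and $D=d-2$. Index the coordinates of $\mathbb R^d$ by the *labels* $[D]\cup\{\mathsf{pass},\mathsf{fail}\}$. Every feature is a probability vector over labels.

The gate at layer $h\le H-1$ has a random *secret*, independent across layers. The secret determines which labels are good at that layer and the law of the live state shown there. The label $\mathsf{pass}$ is always good and $\mathsf{fail}$ never is.

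After an action, an unobserved label is drawn from $\phi(s,a)$. If it is good, the episode *passes* and moves to a live state of the next layer. Otherwise it moves to a dead state with feature $e_{\mathsf{fail}}$. An episode that passes layer 1 stays alive only with probability $2\epsilon$. Layer $H$ has one live state, with feature $e_{\mathsf{pass}}$, and all labels at that layer lead to the dead state. The reward is $\theta_H=e_{\mathsf{pass}}$ and $\theta_h=0$ for $h<H$. Action sets are padded with actions of feature $e_{\mathsf{fail}}$.

Each coordinate of $\mu_h$ is a probability measure, so this is a linear MDP. Its features and reward do not depend on the secrets. We use three gates.

**Lock.** There is one live state, with action features $e_x$ for $x\in[D]$. One uniformly random label in $[D]$ is good.

**Blurred lock with $A$ keys** ($Q\le A\le D$). Let $p=1/A$ and $B=\lfloor D/A\rfloor$, and identify $[B]\times[A]$ with a subset of $[D]$. The secret $\sigma$ is uniform on $[A]^B$, and the good labels in $[D]$ are the pairs $(j,\sigma_j)$. There is one live state. Action $a\in[A]^B$ has feature
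$$p\,e_{\mathsf{pass}}+p\,e_{\mathsf{fail}}+\frac{1-2p}{B}\sum_{j=1}^B e_{(j,a_j)} .$$

**Camouflaged gate with leak $g$.** Let $b=Q/(gD)$, which we require to be at most 1. Independently, each label in $[D]$ is *common* or *rare* with equal probability, and each rare label is good with probability $g$. Common labels are bad. A live state is a set $S\subseteq[D]$. At each visit, $S$ contains all common labels, and contains each rare label independently with probability $b$. The action features are $e_x$ for $x\in S$.

### 4.2 Two chains

Let $1\le M\le H-2$. Write
$$H-1=kM+r,\qquad k\ge1,\quad 1\le r\le M,\qquad\text{and let } q=\lceil M/r\rceil. \tag{1}$$
In both chains the last nontrivial gate, called the *terminal gate*, is a blurred lock with $Q$ keys.

**Chain I** (used if $k\ge2$ or $q\le2$). Let $\beta=1/(2^q-1)$ and $y_i=(2^{q+1-i}-1)\beta$ for $i\in[q]$. Then
$$y_1=1,\qquad 2y_{i+1}=y_i-\beta,\qquad y_i\ge\beta .$$
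A *block of rank 1* consists of $k$ locks. A *block of rank $i\ge2$* is a camouflaged gate with leak $d^{-y_i}$ followed by $k-1$ locks. A *segment* consists of blocks of ranks $1,2,\dots,q'$ for some $1\le q'\le q$, followed by one closing lock.

Concatenate $r$ segments with $M$ blocks in total, which is possible since $r\le M\le rq$. Replace the last closing lock by the terminal gate. This fills $kM+r=H-1$ layers.

**Chain II** (used otherwise, so that $k=1$). Let $\beta=2/(3^M-1)$ and $y_t=(3^{M+1-t}-1)\beta/2$. Then
$$y_1=1,\qquad 3y_{t+1}=y_t-\beta,\qquad y_{M+1}=0 .$$
Layer 1 is a lock. For $2\le t\le M+1$, layer $t$ is a blurred lock with $A_t=\lceil Qd^{y_t}\rceil$ keys. Any remaining layers have one live state with feature $e_{\mathsf{pass}}$.

If $d\ge Q^3$, then $b\le1$ and $A_t\le D$ for all these gates.

### 4.3 The algorithm

We use two known facts.

- There is a known set $\Pi$ of deterministic policies, with $\log|\Pi|\le dH\log(1+16H^2\sqrt d/\epsilon)$, that contains an $\epsilon/2$-optimal policy for every linear MDP with features $\phi$ and every valid reward (Qiao and Wang, 2023, Lemma C.5).
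- Every state $s$ has an action distribution $\kappa_s$ such that the range of $G_s=\mathbb E_{\kappa_s}\phi\phi^\top$ contains every $\phi(s,a)$, and $\phi(s,a)^\top G_s^\dagger\phi(s,a)\le d$ for all $a$ (Kiefer and Wolfowitz, 1960).

Given $k$, let $M=\lceil (H-1)/k\rceil$. Call the layers $h_j=(j-1)k+1$, $j\in[M]$, *checkpoints*. The parameters $\iota$ and $N_0$ are set in Appendix A.

> **Algorithm 1.** For $j=1,\dots,M$:
>
> 1. From unused data of earlier deployments, compute a matrix $\Lambda_j$ and a distribution $\rho_j$ on $\Pi$ (Lemma B.3).
> 2. Deploy the policy that draws $\pi\sim\rho_j$, follows $\pi$ through layer $h_j$, and then plays $\kappa_s$. Collect $3H\iota^4$ groups of $N_0$ trajectories.
>
> Given a reward, estimate the value of every $\pi\in\Pi$ and return the best (Appendix C).

## 5 Main results

**Theorem 5.1.** *Let $1\le M\le H-2$, $d\ge(100H)^3$ and $0<\epsilon\le1/2$. With $k,q$ as in (1), let*
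$$\beta=\begin{cases}1/(2^q-1)&\text{if }k\ge2\text{ or }q\le2,\\ 2/(3^M-1)&\text{otherwise.}\end{cases}$$
*Consider any algorithm with $M$ deployments of*
$$N\le\frac{d^{\,k+1+\beta}}{2\epsilon\,(100H)^8}$$
*trajectories each. There is a linear MDP with known reward on which its output is $\epsilon$-optimal with probability at most $1/10$.*

**Theorem 5.2.** *Let $H\ge2$, $k\ge1$ and $\epsilon,\delta\in(0,1)$. Algorithm 1 uses $\lceil (H-1)/k\rceil$ deployments and $\widetilde O(d^{k+1}H^9/\epsilon^2)$ trajectories. With probability $1-\delta$, it returns an $\epsilon$-optimal policy for every valid reward.*

**Corollary 5.3.** *Fix $H\ge3$ and $\epsilon,\delta\le1/2$, and let $d\to\infty$. The following hold both for reward-free RL and for a known reward.*

1. *For every integer $k\ge1$, the least number of deployments that allows $d^{k+1+o(1)}$ trajectories is $\lceil (H-1)/k\rceil$.*
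2. *If $M<H-1$ divides $H-1$, the minimax sample complexity with $M$ deployments is $\widetilde\Theta(d^{1+(H-1)/M})$.*

*Proof.* Theorem 5.2 gives both upper bounds. If $1\le M<\lceil (H-1)/k\rceil$, then $kM<H-1$. The quotient in (1) is then at least $k$, so Theorem 5.1 gives an exponent above $k+1$. Zero deployments clearly do not suffice. If $M$ divides $H-1$, then $r=M$, $q=1$ and $\beta=1$. ∎

**The count of Qiao and Wang.** Dimension dependence $d^2$ is attainable with $H-1$ deployments and is not attainable with $H-2$, whatever dependence on $H$ and $\epsilon$ is allowed.

**Larger savings.** If $M\le\frac23(H-1)$, the exponent is at least $7/3$. If $M\le\frac12(H-1)$, it is at least $3$. For $M\ge H/2$, the earlier bounds give no exponent above 2.

## 6 Proof of the lower bound

Let $\mathcal F_t$ be generated by the learner's random seed and the first $t$ deployments. We also include in it which episodes passed layer 1. A *visit* to a gate is an arrival at a live state of its layer.

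The likelihood of the history has one factor for each gate, so the secrets are independent given $\mathcal F_t$. Let $v_h(t)$ be the largest probability, given $\mathcal F_t$, of passing gate $h$ on a new visit, over all rules that map the state to an action.

Consider an episode of deployment $t+1$, or a run of the output policy if $t=M$. Given $\mathcal F_t$, its past before layer $h$ is independent of the secret of gate $h$. Hence
$$\mathbb P(\text{the episode reaches layer }h+1\text{ alive}\mid\mathcal F_t)\le2\epsilon\prod_{l\le h}v_l(t). \tag{2}$$

**Lemma 6.1.** *Count visits and passes over the first $t$ deployments.*

1. *An unvisited lock has $v=1/D$. A lock with at most $D/2$ visits and no passes has $v\le2/D$.*
2. *An unvisited camouflaged gate has $v\le Q/D$. One with $m$ passes has $v\le g+bm$.*
3. *A blurred lock satisfies $\mathbb E\big[v\,\mathbf 1\{\text{visits}\le d^2/(QA^3)\}\big]\le4/A$.*

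*Proof.* (1) The good label is uniform among the untried labels.

(2) Labels are independent. On a first visit, each label in $S$ is therefore good with conditional probability $gb/(1+b)\le Q/D$. For the second claim, reveal which labels are rare. The states then carry no information about goodness. An untried label is good with probability at most $g$. At most $m$ tried labels are good, and each appears in a new state with probability $b$.

(3) Fix $j\in[B]$ and reveal the other coordinates of $\sigma$. Run the episodes one at a time, and let $\pi$ be the posterior law of $\sigma_j$. It changes only at visits to this gate. Define
$$\Psi=p^2+\sum_x(\pi(x)-p)^2,\qquad\text{so that}\quad \max_x\pi(x)^2\le2\Psi .$$
Action $a$ passes with probability $c+\kappa\mathbf 1\{\sigma_j=a_j\}\in[p,1-p]$, where $c$ is known and $\kappa\le1/B$. Let $\bar c$ be the posterior mean of this probability. Each $\pi(x)$ is a martingale. By Bayes' rule, the expected increase of $\Psi$ at the visit is
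$$\sum_x\frac{\pi(x)^2\kappa^2(\mathbf 1\{x=a_j\}-\pi(a_j))^2}{\bar c(1-\bar c)}\le\frac{4\pi(a_j)^2}{pB^2}\le\frac{8\Psi}{pB^2}.$$
So $\Psi\cdot(1+8/(pB^2))^{-\text{visits}}$ is a supermartingale that starts at $p^2$.

Since $B\ge d/(4A)$ and $Q\ge128$, we have $d^2/(QA^3)\le pB^2/8$. Writing $E$ for the event in the claim, we get $\mathbb E[\Psi\mathbf 1_E]\le ep^2$. Thus $\mathbb E[\max_x\pi(x)\mathbf 1_E]\le\sqrt{2e}\,p\le3p$. By convexity, the same bound holds without revealing the other coordinates. Finally,
$$v\le p+\frac1B\sum_j\max_x\mathbb P(\sigma_j=x\mid\mathcal F_t).\qquad∎$$

**Lemma 6.2.** *Under the conditions of Theorem 5.1, with probability at least $0.98$ the terminal gate receives at most $d^2/Q^4$ visits in total.*

*Proof.* We use $2\epsilon N\le d^{k+1+\beta}/Q^8$ and $(d/D)^H\le2$.

**Chain I.** Let $\ell_t$ be the layer just after the $t$-th block, so that $\ell_M$ is the terminal gate. Let $i$ be the rank of block $t$. We maintain three properties before deployment $t$:

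- (a) the product of $v$ over block $t$ is at most $8d^{-y_i-k+1}$;
- (b) gate $\ell_t$ is terminal or has $v\le Q/D$;
- (c) no gate after $\ell_t$ has been visited.

They hold for $t=1$. Suppose they hold for $t$.

If $t<M$, gate $\ell_t$ is a camouflaged gate or a closing lock. Since $k\ge2$ or $q\le2$, gate $\ell_t+1$ is then a lock or the terminal gate. Inequality (2) bounds the following counts in deployment $t$.

| Count | Conditional mean at most | Threshold |
|---|---|---|
| visits to $\ell_t$ | $8d^{2+\beta-y_i}/Q^8$ | $d^2/Q^6$ |
| passes at $\ell_t$, if $t<M$ | $16d^{1+\beta-y_i}/Q^7$ | $d^{1+\beta-y_i}/Q^5$ |
| passes at $\ell_t+1$, if it is a lock | $32/Q^7$ | $0$ |

Here we used $y_i\ge\beta$. By Markov's inequality, no threshold is exceeded except with probability $56/Q^2\le1/Q$.

Assume that none is exceeded and that $t<M$. Gate $\ell_t+1$ now has at most $d/Q^5$ visits. If it is a lock, it has no passes, so $v\le2/D$. All later gates are unvisited. There are two cases.

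- If block $t+1$ has rank 1, it consists of the locks $\ell_t+1,\dots,\ell_t+k$. Their product is at most $2D^{-k}$, which gives (a).
- If it has rank $i+1$, it starts with the camouflaged gate $\ell_t$, whose leak satisfies $g^2=d^{\beta-y_i}$. That gate has passes only from deployment $t$, by (c). So it has at most $g^2d/Q^5$ passes, and $v\le2g$ by Lemma 6.1. The remaining locks contribute at most $2D^{-(k-1)}$, which gives (a).

In both cases $\ell_{t+1}\ge\ell_t+1$, which gives (c). If this inequality is strict, gate $\ell_{t+1}$ is unvisited. Otherwise it is terminal or a lock with $v\le2/D$. This gives (b).

So with probability at least $1-M/Q$, no threshold is ever exceeded. The terminal gate then receives at most $d^2/Q^6$ visits in deployment $M$, at most $d/Q^5$ in deployment $M-1$, and none earlier.

**Chain II.** Let $U_t$ be the event $v_t(t-1)\le4d^{-y_t}$. Let $V_t$ be the event that gate $t+1$ receives at most $d^{2+\beta-y_t}/Q^6$ visits in deployment $t$. The event $U_1$ always holds. By (2) and Markov's inequality, $\mathbb P(U_t\setminus V_t)\le4/Q^2$.

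An episode of deployment $s\le t$ that visits gate $t+1$ also visits gate $s+1$, and $y_s\ge y_t$. So on $V_1\cap\dots\cap V_t$, the number of visits to gate $t+1$ so far is at most
$$\frac{d^{2+\beta-y_t}}{Q^5}=\frac{d^{2-3y_{t+1}}}{Q^5}\le\frac{d^2}{QA_{t+1}^3}. \tag{3}$$
Lemma 6.1 and Markov's inequality now give $\mathbb P((V_1\cap\dots\cap V_t)\setminus U_{t+1})\le1/Q$. Thus all of $V_1,\dots,V_M$ hold with probability at least $1-2M/Q\ge0.98$. Apply (3) with $t=M$. ∎

*Proof of Theorem 5.1.* By (2) and the two lemmas, the output $\widehat\pi$ satisfies
$$\mathbb EV^{\widehat\pi}\le2\epsilon(0.02+4/Q)\le2\epsilon\cdot0.04 .$$
A policy that knows the secrets passes a lock surely and a blurred lock with probability $1-p$. It passes a camouflaged gate with average probability $1-(1-gb/2)^D\ge1-e^{-Q/2}$. Each of these is at least $1-1/Q$, so independence gives $\mathbb EV^\star\ge2\epsilon\cdot0.99$.

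The variable $(V^\star-V^{\widehat\pi})/(2\epsilon)$ lies in $[0,1]$ and has mean at least $0.95$. It is therefore at most $1/2$ with probability at most $1/10$. The same bound holds for some fixed value of the secrets. ∎

## 7 Some discussions

**Range of the lower bound.** Theorem 5.1 scales as $1/\epsilon$. It limits guarantees that hold for all $\epsilon$, and so it limits burn-in terms. It does not constrain the leading term as $\epsilon\to0$ with $d$ fixed. For $M=H-2$ the excess $\beta$ is exponentially small in $H$, so it is visible only for very large $d$. For $M\le\frac23(H-1)$ it is visible once $d$ exceeds a fixed polynomial in $H$. Our instances use exponentially many actions.

**Fractional exponents.** If $M<H-1$ does not divide $H-1$, our results place the minimax exponent in $[k+1+\beta,\,k+2]$, and we do not determine it. The smallest open case is $H=4$, $M=2$, where it lies between $7/3$ and $3$.

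**Computation and horizon.** Like the algorithm of Qiao and Wang, Algorithm 1 is not computationally efficient. We have not optimized its power of $H$.

## 8 Conclusion

Sample complexity $d^{k+1}$ in linear MDPs takes exactly $\lceil (H-1)/k\rceil$ deployments. In particular, a dimension-optimal learner needs one deployment for every transition that affects the return. Determining the fractional exponents between these thresholds is a natural next problem.

## References

- Audibert, Bubeck, Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
- Barnea, Levy, Mansour (2026). The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Dong, Hopkins, Li (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
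- Huang, Chen, Zhao, Qin, Jiang, Liu (2022). Towards deployment-efficient reinforcement learning: lower bound and optimality. *ICLR*.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Johnson, Pike-Burke, Rebeschini (2024). Sample-efficiency in multi-batch reinforcement learning: the need for dimension-dependent adaptivity. *ICLR*.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Li, Miller, Peng (2013). Iterative row sampling. *FOCS*.
- Qiao, Wang (2023). Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*; arXiv:2210.00701.
- Qiao, Yin, Min, Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*.
- Ruan, Yang, Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
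- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*.
- Zhang, Chen, Lee, Du, Yang, Wang (2025). Deployment efficient reward-free exploration with linear function approximation. *NeurIPS*.
- Zhang, Jiang, Zhou, Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.

## Appendix A. Estimation from earlier deployments

The appendices prove Theorem 5.2 and do not use the notation of the hard instances. Set $\iota=\lceil C\log(dH/\epsilon\delta)\rceil$ and
$$\gamma=\frac{\epsilon}{8HM},\qquad\tau=\frac{\gamma}{10\iota^2},\qquad\xi=\frac{\tau}{300\iota^3},\qquad\lambda=\frac{\xi^2}{4M^2d^3},\qquad n=\frac{16\iota d}{\tau},$$
$$L=4dH\iota,\qquad\eta=\frac{10ML}{\xi},\qquad N_0=\Big\lceil nd^{k-1}\max\Big\{8\eta,\frac{16\gamma\eta^2}{L}\Big\}\Big\rceil=\widetilde O\Big(\frac{d^{k+1}H^3M^4}{\epsilon^2}\Big).$$
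Take the absolute constant $C$ large enough that $\iota\ge48\log(2d)$, $2^{-\iota}\le\lambda/4$, $4e^{-\iota/2}\le\xi$ and $3H\iota^4e^{-\iota}\le\delta$. We may also assume that $\Pi$ and each net below have at most $e^{dH\iota}$ elements.

A pair $(s,a)$ is *known* at checkpoint $j$ if $\|\phi(s,a)\|_{\Lambda_j^{-1}}\le1$. Define
$$\bar{\mathbb E}_{\pi,h}Z=\mathbb E_\pi\big[Z(s_h,a_h)\,\mathbf 1\{(s_{h_j},a_{h_j})\text{ is known for all }h_j<h\}\big].$$
Let $c_j(\phi)=1/\max\{1,\|\phi\|^2_{\Lambda_j^{-1}}\}$. Checkpoint $j$ is *covered* if
$$\bar{\mathbb E}_{\pi,h_j}\min\{1,\|\phi\|^2_{\Lambda_j^{-1}}\}\le\gamma\quad\text{for all }\pi\in\Pi, \tag{4}$$
$$\tfrac\lambda2I\preceq\Lambda_j\preceq\lambda I+n\,\mathbb E_{\rho_j}\big[c_j(\phi_{h_j})\phi_{h_j}\phi_{h_j}^\top\big]. \tag{5}$$

**Lemma A.1.** *Let $X_i$ be independent symmetric $r\times r$ matrices with $\|X_i\|\le1/(2\alpha)$. With probability at least $1-2re^{-u}$,*
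$$\pm\sum_i(X_i-\mathbb EX_i)\preceq\alpha\sum_iX_i^2+\frac u\alpha I .$$

*Proof.* Let $Y_i=\alpha X_i-\alpha^2X_i^2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $\log\mathbb Ee^{Y_i}\preceq\alpha\mathbb EX_i$. For every fixed symmetric $K$,
$$\mathbb E\operatorname{tr}\exp\Big(K+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(K+\sum_i\log\mathbb Ee^{Y_i}\Big)$$
by Lieb's theorem (Tropp, 2012, Corollary 3.3, iterated). Take $K=-\alpha\sum_i\mathbb EX_i$, so that the right side is at most $r$. Apply Markov's inequality, and repeat with $-X_i$. ∎

Each *call* of the next lemma uses one unused group from each relevant deployment. We condition on all groups used before. These determine the $\rho_j$, the $\Lambda_j$ and the input of the call, so the new trajectories are independent.

**Lemma A.2.** *Suppose all checkpoints before layer $h$ are covered. Fix at most $e^{2dH\iota}$ pairs $(\pi,f)$ with $0\le f\le1$. Fix also at most $d^2+1$ pairs $(\pi,Z)$, where $Z$ is $d\times d$ matrix-valued and $0\preceq Z\preceq I$. One call produces signed measures $\nu_\pi^\pm$ such that, with probability $1-e^{-\iota}$, all these pairs satisfy*
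$$|\nu_\pi^\pm(f)-\bar{\mathbb E}_{\pi,h}f|\le\xi,\qquad \nu^-_\pi(Z)-\tfrac\xi dI\preceq\bar{\mathbb E}_{\pi,h}Z\preceq\nu^+_\pi(Z)+\tfrac\xi dI .$$

*Proof.* **Construction.** Fix $\pi$ and a sign. We identify a measure on states with a measure on pairs by playing $\pi$. Start from $\nu_1=\delta_{s_1}$.

For each $j$ with $h_j<h$, let $h'=\min\{h_j+k,h\}$. Let $\phi_i$, $i\in[N_0]$, be the features at layer $h_j$ in the group from deployment $j$. Put
$$\Gamma=\lambda I+\frac n{N_0}\sum_ic_j(\phi_i)\phi_i\phi_i^\top,\qquad m=\nu_j(\phi\,\mathbf 1\{\text{known}\}).$$
If $\|m\|_{\Lambda_j^{-1}}>2\sqrt\gamma$, reset $m$ to $0$. With $\chi_l(s,a)=\phi(s,\pi_l(s))^\top G_s^\dagger\phi(s,a)$, define
$$w_i=\frac n{N_0}c_j(\phi_i)\,m^\top\Gamma^{-1}\phi_i,\qquad W_i=w_i\prod_{h_j<l<h'}\chi_l(s^i_l,a^i_l),\qquad\nu_{j+1}=\sum_i(W_i\pm\eta W_i^2)\,\delta_{s^i_{h'}} .$$
The last measure constructed is $\nu^\pm_\pi$.

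**Size of the weights.** By (5), $\Lambda_j^{-1/2}\Gamma\Lambda_j^{-1/2}$ is a sum of independent matrices $0\preceq X_i\preceq RI$ with $R=2n/N_0$ and $\sum_i\mathbb EX_i\succeq I$. Lemma A.1 with $\alpha=1/(2R)$ and $u=L$ gives $I\preceq\frac32\sum_iX_i+\frac14I$. So $\Gamma\succeq\Lambda_j/2$, and therefore
$$|w_i|\le\frac{4n}{N_0},\qquad\sum_iw_i^2\le\frac n{N_0}m^\top\Gamma^{-1}m\le\frac{8\gamma n}{N_0},\qquad\Big\|m-\sum_iw_i\phi_i\Big\|_2=\|\lambda\Gamma^{-1}m\|_2\le\sqrt\lambda .$$
Under $\kappa_s$ we have $|\chi_l|\le d$, $\mathbb E\chi_l^2\le d$ and $\mathbb E[\chi_l\phi]=\phi(s,\pi_l(s))$.

Now condition on the earlier groups of this call and on the pairs at layer $h_j$. The continuations of the trajectories are independent, with $|W_i|\le1/(2\eta)$ and $\sum_i\mathbb EW_i^2\le L/(2\eta^2)$. Lemma A.1 for $W_i^2$, with $\alpha=2\eta^2$ and $u=L$, gives
$$\eta\sum_iW_i^2\le2L/\eta. \tag{6}$$

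**Telescoping.** Let $Z$ be a scalar or matrix target. Let $Z_j(s)$ be its expectation under $\pi$ started from $s$ at layer $h_j$, with truncation at the checkpoints in $[h_j,h)$. After the last step, take $Z_{j+1}(s)=Z(s,\pi_h(s))$.

By linearity of the transitions, $Z_j(s)=\mathbf 1\{\text{known}\}\,T(\phi(s,\pi_{h_j}(s)))$ for a linear map $T$ with $\|T(x)\|\le\sqrt d\|x\|_2$. The identity for $\mathbb E[\chi_l\phi]$ gives $\mathbb E[W_iZ_{j+1}(s^i_{h'})]=w_iT(\phi_i)$. The sum of these expectations is thus within $\sqrt{d\lambda}=\xi/(2Md)$ of $T(m)$. If $m$ was not reset, then $T(m)=\nu_j(Z_j)$.

Apply Lemma A.1 with $\alpha=\eta$ to $X_i=W_iZ_{j+1}(s^i_{h'})$, noting that $X_i^2\preceq W_i^2Z_{j+1}(s^i_{h'})$. For a matrix target take $u=L/d$. This gives
$$\pm\big(\nu_{j+1}(Z_{j+1})-\nu_j(Z_j)\big)\succeq-\frac{\xi}{Md}I,$$
with the sign used in the construction. For a scalar target take $u=L$ and use (6). This gives
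$$|\nu_{j+1}(Z_{j+1})-\nu_j(Z_j)|\le\frac{5L}\eta+\frac{\xi}{2Md}\le\frac\xi M .$$
Since $\nu_1(Z_1)=\bar{\mathbb E}_{\pi,h}Z$, summing over $j$ proves both claims if no reset occurs.

**No reset occurs.** For each $\pi$ and each $h_j<h$, add scalar targets at layer $h_j$. They are the positive and negative parts of $v^\top\Lambda_j^{-1/2}\phi\,\mathbf 1\{\text{known}\}$, for $v$ in a $1/2$-net of the unit sphere.

If there is no reset before step $j$, the scalar bound shows that $m$ is within $4\xi$ of $\bar{\mathbb E}_{\pi,h_j}[\phi\mathbf 1\{\text{known}\}]$ in the norm $\|\cdot\|_{\Lambda_j^{-1}}$. The latter vector has norm at most $\sqrt\gamma$ by (4) and Jensen's inequality. As $4\xi\le\sqrt\gamma$, there is no reset at step $j$.

We applied Lemma A.1 $O(M^2e^{2dH\iota})$ times with $u=4dH\iota$ and $O(Md^2)$ times with $u=4H\iota$. A union bound finishes the proof. ∎

From now on fix a checkpoint $h$, with all earlier checkpoints covered. For a function $\psi(s,a)\in\mathbb R^d$ with $\|\psi\|_2\le1$, let $C_\pi=\bar{\mathbb E}_{\pi,h}\psi\psi^\top$. For $x\in\mathbb R_+^\Pi$, write $C(x)=\sum_\pi x_\pi C_\pi$ and $|x|=\sum_\pi x_\pi$. All statements below are on the event that every call succeeds.

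**Lemma A.3.** *One call suffices for either of the following.*

1. *Given a distribution $x$ on at most $d^2+1$ policies, find $Y^-\preceq C(x)\preceq Y^+$ with $\operatorname{tr}(Y^+-Y^-)\le4\xi$.*
2. *Find $\widehat C_\pi\succeq0$ with $\|\widehat C_\pi-C_\pi\|_1\le6\iota\xi$ for all $\pi\in\Pi$.*

*Proof.* (1) Take $Y^\pm=\sum_\pi x_\pi\nu^\pm_\pi(\psi\psi^\top)\pm\frac\xi dI$. The scalar target $\|\psi\|_2^2$ bounds the trace.

(2) For $y$ in the unit ball, let $f_u(y)=\min\{\langle u,y\rangle^2,\iota\}$. Use the targets $f_u(\psi)/\iota$, for $u$ in a $\xi/(2\sqrt d)$-net of the ball of radius $\sqrt d$. For each $\pi$, choose a probability law on the unit ball that matches all these estimates within $\xi$. One exists, namely the true law of $\psi$ with truncated episodes mapped to $0$. Let $\widehat C_\pi$ be the second moment of the chosen law.

The chosen law and the true law agree within $2\iota\xi+2\xi$ on every $f_u$ with $\|u\|_2\le\sqrt d$. Given $0\preceq A\preceq I$, let $u=A^{1/2}\sigma$ with $\sigma$ uniform on $\{\pm1\}^d$. By Hoeffding's inequality,
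$$0\le y^\top Ay-\mathbb E_uf_u(y)\le4e^{-\iota/2}\le\xi .$$
Hence $|\operatorname{tr}A(\widehat C_\pi-C_\pi)|\le3\iota\xi$ for all such $A$, which gives the claim. ∎

## Appendix B. Certified experimental design

The first lemma approximates one covariance matrix multiplicatively, after discarding a small mass.

**Lemma B.1.** *Let $x$ be a distribution on at most $d^2+1$ policies. With $\iota^2$ calls one can find $S\succ0$ such that*
$$S\preceq2^{-\iota}I+8C(x),\qquad C(x)\preceq S+E,$$
*for some $E\succeq0$ with $\operatorname{tr}E\le256\iota^3\xi$.*

*Proof.* Write $\bar{\mathbb E}=\sum_\pi x_\pi\bar{\mathbb E}_{\pi,h}$. We maintain a set $\Omega$ of pairs and a matrix $S\succ0$ with $\bar{\mathbb E}[\psi\psi^\top\mathbf 1_\Omega]\preceq S$. Initially $\Omega$ contains all pairs and $S=I$. We describe one step, which is repeated $\iota$ times.

Let $y=S^{-1/2}\psi$ and $R=d/(128\iota\xi)$. For $t=1,\dots,\iota$, define
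$$A_t=\exp\Big(\sum_{s<t}J_s\Big),\qquad\Omega_t=\Omega\cap\{y^\top A_ty\le R\},\qquad K_t=\bar{\mathbb E}[yy^\top\mathbf 1_{\Omega_t}]\preceq I .$$
Apply Lemma A.3(1) to $A_t^{1/2}y\mathbf 1_{\Omega_t}/\sqrt R$ and undo the scaling. This gives $Y_t^-\preceq K_t\preceq Y_t^+$, and the width $\Delta_t=Y_t^+-Y_t^-$ satisfies $\operatorname{tr}(A_t\Delta_t)\le4\xi R$. Let $J_t$ be the projector onto the eigenspaces of $\Delta_t$ with eigenvalue above $1/16$, and let $P_t=I-J_t$.

We have $e^{J_t}\preceq I+32\Delta_t$. The Golden–Thompson inequality gives $\operatorname{tr}A_{t+1}\le\operatorname{tr}A_t+128\xi R$. So $\operatorname{tr}A_t\le2d$ for all $t\le\iota+1$, and
$$\frac1\iota\sum_tJ_t\preceq\frac{\log(2d)}\iota I\preceq\frac1{48}I .$$

Define
$$\Omega'=\bigcap_t\Omega_t,\qquad F=\frac14I+\frac2\iota\sum_t\big(P_tY_t^+P_t+J_t\big),\qquad S'=S^{1/2}FS^{1/2}.$$
Since $0\preceq K_t\preceq I$,
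$$K_t\preceq2P_tK_tP_t+2J_t,\qquad P_tY_t^+P_t\preceq P_tK_tP_t+\tfrac1{16}I\preceq2K_t+2J_t+\tfrac1{16}I .$$
The first inequality shows that $(\Omega',S')$ satisfies the invariant. The second gives $F\preceq\frac4\iota\sum_tK_t+\frac12I$, so $S'\preceq4C(x)+S/2$.

By Markov's inequality, $\Omega\setminus\Omega_t$ has mass at most $\operatorname{tr}A_t/R\le256\iota\xi$. After $\iota$ steps the discarded mass is at most $256\iota^3\xi$. Let $E$ be the second moment of $\psi$ on the discarded set. ∎

**Lemma B.2.** *With $\iota^3+1$ calls one can find $x\in\mathbb R_+^\Pi$ and a matrix $B$ such that*
$$|x|\le\frac d\tau,\qquad I\preceq B\preceq\Big(1+\frac1{2\iota}\Big)I+8C(x),\qquad\max_{\pi\in\Pi}\operatorname{tr}(B^{-1}C_\pi)\le5\iota\tau .$$

*Proof.* Obtain $\widehat C_\pi$ from Lemma A.3(2), and set $B_1=I$. For $t=1,\dots,\iota$, let $x_t\in\mathbb R_+^\Pi$ maximize
$$\log\det(B_t+\widehat C(x))-2t\tau|x| .$$
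By Carathéodory's theorem we may take its support to have at most $d^2+1$ policies. First-order optimality gives
$$\operatorname{tr}\big((B_t+\widehat C(x_t))^{-1}\widehat C_\pi\big)\le2t\tau\quad\text{for all }\pi, \tag{7}$$
with equality on the support. In particular $2\tau|x_1|\le d$.

Apply Lemma B.1 to $x_t/|x_t|$ and multiply the output by $|x_t|$, taking zero if $x_t=0$. Together with the error bound on $\widehat C$, this gives a known $S_t\succeq0$ and some $E_t\succeq0$ with
$$S_t\preceq2^{-\iota}|x_t|I+8C(x_t),\qquad\widehat C(x_t)\preceq S_t+E_t,\qquad\operatorname{tr}E_t\le\tau|x_t| .$$
Set $B_{t+1}=B_t+S_t$. Then $B_{t+1}+E_t\succeq B_t+\widehat C(x_t)$.

Compare $x_{t+1}$ with $0$, and use the concavity of $\log\det$, inequality (7) and $B_{t+1}\succeq I$:
$$\begin{aligned}2(t+1)\tau|x_{t+1}|&\le\log\det\big(B_{t+1}+E_t+\widehat C(x_{t+1})\big)-\log\det B_{t+1}\\&\le\operatorname{tr}E_t+2t\tau|x_{t+1}| .\end{aligned}$$
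Hence $|x_{t+1}|\le|x_t|/2$.

Take $x=\sum_tx_t$ and $B=B_{\iota+1}$. The first two claims follow, since $2^{-\iota}d/\tau\le1/(2\iota)$. Also $\operatorname{tr}E_\iota\le d2^{-\iota}\le1$, so $B_\iota+\widehat C(x_\iota)\preceq2B$. By (7), $\operatorname{tr}(B^{-1}\widehat C_\pi)\le4\iota\tau$. Replacing $\widehat C_\pi$ by $C_\pi$ adds at most $6\iota\xi\le\tau$. ∎

**Lemma B.3.** *If checkpoints $1,\dots,j-1$ are covered, then $2\iota^4$ calls suffice to find $\Lambda_j$ and $\rho_j$ for which checkpoint $j$ is covered.*

*Proof.* Start from $\Lambda^{(0)}=\frac\lambda2I$ and write $z_i=\|\phi\|^2_{(\Lambda^{(i)})^{-1}}$. For $i=0,\dots,\iota-1$, apply Lemma B.2 to
$$\psi=(\Lambda^{(i)})^{-1/2}\phi\big/\sqrt{\max\{1,z_i\}} .$$
Call the output $(x^{(i)},B)$, and set $\Lambda^{(i+1)}=(\Lambda^{(i)})^{1/2}B(\Lambda^{(i)})^{1/2}$. Then $z_{i+1}\le z_i$ and $\psi^\top B^{-1}\psi=z_{i+1}/\max\{1,z_i\}$. Let $\Lambda_j=\Lambda^{(\iota)}$.

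We claim that, pointwise,
$$\min\{1,z_\iota\}\le2\sum_{i<\iota}\frac{z_{i+1}}{\max\{1,z_i\}} .$$
This is clear if some term is at least $1/2$. Otherwise $z_0\le2/\lambda\le2^{\iota-1}$ forces $z_{\iota-1}\le1$, and the last term equals $z_\iota$. Taking expectations gives (4), as $10\iota^2\tau=\gamma$.

Next, $z_i\ge z_\iota$ and Lemma B.2 give
$$\Lambda^{(i+1)}\preceq\Big(1+\frac1{2\iota}\Big)\Lambda^{(i)}+8\sum_\pi x^{(i)}_\pi\,\mathbb E_\pi\big[c_j(\phi_{h_j})\phi_{h_j}\phi_{h_j}^\top\big].$$
Unroll this using $(1+\frac1{2\iota})^\iota\le2$. The measure $16\sum_ix^{(i)}$ has mass at most $n$. Any distribution $\rho_j$ with $n\rho_j\ge16\sum_ix^{(i)}$ therefore satisfies (5). ∎

## Appendix C. Proof of Theorem 5.2

By induction and Lemma B.3, all $M$ checkpoints are covered. The first one needs no data.

For each layer $h\le H\le Mk+1$, make one further call of Lemma A.2. Its targets are all pairs $(\pi,\langle\phi,\theta\rangle)$, with $\pi\in\Pi$ and $\theta$ in a $\xi$-net of the valid reward vectors. There are at most $2M\iota^4+H\le3H\iota^4$ calls in total, so the groups suffice. All calls succeed with probability at least $1-\delta$.

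Given a reward, round each $\theta_h$ to the net and sum the $H$ estimates. By (4), any $\pi\in\Pi$ is truncated with probability at most $M\gamma$. So its estimated value has error at most
$$H(M\gamma+2\xi)\le\epsilon/4 .$$
Since $\Pi$ contains an $\epsilon/2$-optimal policy, the policy with the largest estimate is $\epsilon$-optimal. The total number of trajectories is
$$3MH\iota^4N_0=\widetilde O(d^{k+1}H^4M^5/\epsilon^2)\le\widetilde O(d^{k+1}H^9/\epsilon^2).\qquad∎$$
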